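# Subdifferential calculus for suprema of convex operators with values in a Dedekind complete vector lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the formula of Hantoute, López, and Zălinescu for the subdifferential of a supremum from convex functions to convex operators. The operators map a locally convex space into an arbitrary Dedekind complete vector lattice, and infinite values are allowed. The index set is arbitrary, and the only hypothesis is the order-theoretic form of their closedness criterion. Active indices, approximate subgradients, and closures are taken band by band. We also determine when the normal cone in the formula can be avoided. The bandwise forms of the rules of Brøndsted and of Hiriart-Urruty and Phelps hold for all order lower semicontinuous convex operators if and only if the lattice is locally one-dimensional. Both rules fail for a pair of sublinear operators from $\mathbb R^3$ to $L^\infty[0,1]\cup\{+\infty\}$.

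**Key words.** convex operator, subdifferential, supremum, vector lattice, calculus rules

**AMS subject classifications.** 52A41, 46A40, 90C25

## 1. Introduction

The supremum of a family of convex maps can be formed whenever their values lie in an order complete vector lattice. Besides the real-valued case, this covers componentwise maxima in vector optimization and essential suprema of random convex costs. In this paper we compute the subdifferential of such a supremum, that is, the set of its supporting linear operators. We assume a closedness criterion, but no continuity, no interiority, and no structure on the index set.

We begin with the scalar results. Let $f:=\sup_{t\in T}f_t$, where the $f_t$ are convex functions on a locally convex space $X$. For finitely many proper lower semicontinuous (lsc) functions that agree at $z$, Brøndsted [4] obtained
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\bigcup_{t\in T}\partial_\varepsilon f_t(z).$$
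Valadier [18] and Volle [20] treated arbitrary families when $f$ is continuous at $z$. Hantoute, López, and Zălinescu [12, Thm. 4] removed continuity. Assuming only that
$$\operatorname{cl}f=\sup_{t\in T}\operatorname{cl}f_t,\tag{1}$$
they proved that, for every $\alpha>0$,
$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{t\in T_\varepsilon(z)}\partial_{\alpha\varepsilon}f_t(z)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big).\tag{2}$$
Here $\mathcal F_z$ is the family of finite-dimensional subspaces containing $z$, and $T_\varepsilon(z):=\{t\mid f_t(z)\ge f(z)-\varepsilon\}$.

Variants and weakenings of (1) appear in [16], [15], and [6], and exact subgradients at nearby points are used in [7]. Other formulas attach weights to the data [17]. The recent formula of Caro and Hantoute [5] replaces the normal cone, for proper lsc data, by approximate subdifferentials of weighted nonactive functions. All these results are scalar.

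For operators, an early contribution is [19], and the standard reference is the monograph of Kusraev and Kutateladze [14]. There, finite maxima are treated under general position assumptions on the domains. The subdifferential of the supremum of a pointwise order bounded family of linear operators is described by operator-convex combinations and order limits. Operators with partially infinite values are studied in [3] and [8]. We know of no operator counterpart of (2).

We have two aims. The first is to prove (2) for operators with values in any Dedekind complete vector lattice $E$, with its ingredients localized to the bands of $E$. The case $E=\mathbb R$ contains [12, Thm. 4] in full.

The second is to show that the scalar formulas without a normal cone behave differently. Brøndsted's formula, the sum rule of Hiriart-Urruty and Phelps [13], and a weighted supremum formula extend to all order lsc operators exactly when $E$ is locally one-dimensional. They fail for $E=L^p[0,1]$. Thus the scalar calculus does not carry over to operators as a whole, and (2) survives where these rules do not.

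Section 2 fixes the notation. In section 3, three lemmas lead to the main result, Theorem 4. Corollary 5 gives sufficient conditions for its hypothesis, and Corollary 6 gives a version with norm limits for order continuous Banach lattices. Section 4 contains a sum and chain rule (Theorem 7) and the characterization of the lattices in which the normal cone can be avoided (Theorem 9).

## 2. Notation and basic tools

Throughout, $X$ and $Y$ are separated real locally convex spaces, $\theta$ is the zero vector, and $E\ne\{0\}$ is a Dedekind complete vector lattice.

By the Maeda–Ogasawara–Vulikh theorem [1], we identify $E$ with an order dense ideal of $C_\infty(Q)$. Here $Q$ is an extremally disconnected compact Hausdorff space, and $C_\infty(Q)$ consists of those elements of the complete lattice
$$\overline E:=C(Q,\overline{\mathbb R})$$
that are finite on a dense set. Algebraic operations are pointwise wherever the terms are finite. A nonstrict inequality in $\overline E$ holds on an open set as soon as it holds on a dense subset of it. We use this without comment.

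The bands of $E$ correspond to the clopen subsets of $Q$. A *piece* is a nonempty clopen set $\rho$ with $1_\rho\in E$, and the letters $\pi,\rho,\sigma$ denote pieces. Every nonempty open set contains a piece, and nonempty clopen subsets of pieces are pieces. For $E=\mathbb R$, the space $Q$ is a point. For $E=L^p[0,1]$, pieces correspond to sets of positive measure, and suprema are essential suprema.

Suprema are always taken in $\overline E$. For $u_i,v\in\overline E$ and a nonempty open set $O$,
$$v<\sup_iu_i\ \text{on }O\quad\Longrightarrow\quad v<u_i\text{ on }\rho\ \text{ for some }i\text{ and some }\rho\subset O.\tag{3}$$
Indeed, otherwise all $u_i\le v$ on $O$, and replacing $\sup_iu_i$ by $v$ on a piece in $O$ gives a smaller upper bound. In particular, if all $u_i\le v$ on an open set, then $\sup_i u_i\le v$ there.

We use Gleason's theorem [9] in the following form.

**(G)** *If $K$ is a compact Hausdorff space and a closed subset of $\pi\times K$ projects onto $\pi$, then it contains the graph of a continuous map $\pi\to K$.*

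An operator $h:X\to\overline E$ is *convex* if $x\mapsto h(x)(q)$ has a convex epigraph for every $q\in Q$. For maps into $C_\infty(Q)\cup\{+\infty\}$ this is the usual notion. By (3), suprema of convex operators are convex. We set
$$\operatorname{dom}_qh:=\{x\mid h(x)(q)<+\infty\}.$$
For fixed $x$, the condition $x\in\operatorname{dom}_qh$ is open in $q$. A relation between operators holds *on* $\operatorname{dom}h$ if it holds at all $(x,q)$ with $x\in\operatorname{dom}_qh$. The *lower closure* of $h$ is
$$(\operatorname{cl}h)(x):=\sup_U\inf_{y\in x+U}h(y),$$
where $U$ runs over the $\theta$-neighborhoods. We call $h$ *(order) lsc* if $\operatorname{cl}h=h$.

Subgradients are taken from a fixed vector space $\mathcal L$ of linear operators $X\to E$ that contains all maps $x\mapsto\langle x^*,x\rangle e$, with $x^*\in X^*$ and $e\in E$. One choice is the space $\mathcal L_b$ of operators satisfying $|Rx|\le p(x)e$ for some continuous seminorm $p$ and some $e\in E_+$. If $E$ is a Banach lattice, another is the space $\mathcal L_c\supset\mathcal L_b$ of continuous operators. Both equal $X^*$ when $E=\mathbb R$.

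A *minorant* of $h$ is a pair $(\sigma,a)$, where $a:X\to C_\infty(Q)$ is affine with linear part $a'\in\mathcal L$, and $a(x)\le h(x)$ on $\sigma$ for all $x$. The *envelope* of a set of minorants is the supremum of the operators equal to $a$ on $\sigma$ and to $-\infty$ off $\sigma$. The envelope of all minorants of $h$ is denoted by $h^\Gamma$. It is convex, and $h^\Gamma\le h$. We call $h$ *regular* if $h^\Gamma=h$.

If $h(z)\in C_\infty(Q)$, the *subdifferential* of $h$ at $z$ is
$$\partial h(z):=\{S\in\mathcal L\mid h(z)+S(x-z)\le h(x)\text{ for all }x\}.$$
If $h(z)$ is finite on $\rho$ and $\varepsilon>0$ is real, we set
$$\partial^\rho_\varepsilon h(z):=\{R\in\mathcal L\mid h(z)+R(x-z)-\varepsilon\le h(x)\text{ on }\rho\text{ for all }x\}.$$
In the other cases these sets are empty. For $L\in\mathcal F_z$, and also allowing $\rho=Q$, the *normal cone* is
$$\mathrm N^\rho_{L\cap\operatorname{dom}h}(z):=\{N\in\mathcal L\mid N(x-z)(q)\le0\text{ for all }q\in\rho,\ x\in L\cap\operatorname{dom}_qh\}.$$

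Suppose that a set $A^\rho\subset\mathcal L$ is given for each piece. The *local closure* $\operatorname{lcl}_\rho A^\rho$ consists of those $S\in\mathcal L$ with the following property: for every finite $F\subset X$, every $\delta>0$, and every piece $\pi$, there exist $\rho\subset\pi$ and $R\in A^\rho$ such that
$$|Sx-Rx|\le\delta\ \text{ on }\rho\quad\text{for all }x\in F.\tag{4}$$
By Zorn's lemma, such approximations then exist on disjoint pieces with dense union. For $E=\mathbb R$ and $\mathcal L=X^*$, the local closure is the weak\* closure.

Finally, let $L$ be a finite-dimensional subspace with a Euclidean norm. An affine map $a$ is *$L$-finite* at $q$ if $a(x)(q)\in\mathbb R$ for all $x\in L$. This holds on a dense open set. If $R$ is linear, then on that set $(Ru)(q)=\langle R_q,u\rangle$ for $u\in L$, where $R_q\in L$ depends continuously on $q$.

## 3. The subdifferential of the supremum operator

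We consider convex operators $f_t:X\to\overline E$, $t\in T\neq\emptyset$, and put
$$f:=\sup_{t\in T}f_t,\qquad T^\rho_\varepsilon(z):=\{t\in T\mid f_t(z)\ge f(z)-\varepsilon\text{ on }\rho\}.$$
Localization is needed even in the simplest situations.

*Example 1.* Let $X=\mathbb R$, $E=\mathbb R^2$, $f_1(x)=(x,-1)$, and $f_2(x)=(-1,x)$. The only subgradient of $f$ at $0$ is $x\mapsto(x,x)$. It is not a convex combination of the two linear parts. Moreover, for $\varepsilon<1$ neither index is $\varepsilon$-active on the whole of $Q$.

The first lemma is a local form of the Fenchel–Moreau theorem for operators; compare [14, Chap. 4] and [8]. We prove the version that we need.

**Lemma 1.** *Let $h:X\to\overline E$ be convex, and let $\mathcal L\supset\mathcal L_b$.*

(i) *$\operatorname{cl}h\le h^\Gamma$ on $\operatorname{dom}h$.*

(ii) *If $h$ is lsc and $h(z)\in C_\infty(Q)$ for some $z$, then $h$ is regular.*

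(iii) *If $\mathcal L=\mathcal L_b$, then $h^\Gamma\le\operatorname{cl}h$.*

*Proof.* Suppose first that, for some $c\in\mathbb R$ and some continuous seminorm $p$,
$$h(x_0+y)\ge c-p(y)\ \text{ on }\pi\quad\text{for all }y\in X.\tag{5}$$
Let $K$ be the weak\* compact set of linear forms dominated by $p$. By the scalar sandwich theorem, for each $q\in\pi$ there is $x^*\in K$ such that $c+\langle x^*,y\rangle\le h(x_0+y)(q)$ for all $y$. These pairs $(q,x^*)$ form a closed set, so (G) gives a continuous selection $s$. Define $Ry:=\langle s(\cdot),y\rangle$ on $\pi$ and $Ry:=0$ elsewhere. Then $R\in\mathcal L_b$, and $(\pi,c+R(\cdot-x_0))$ is a minorant of $h$. Thus (5) implies $h^\Gamma(x_0)\ge c$ on $\pi$.

(i) If the assertion fails, there are $x_0$, a piece $\pi$, and real numbers $c,M$ such that
$$h^\Gamma(x_0)<c<(\operatorname{cl}h)(x_0)\le h(x_0)\le M\quad\text{on }\pi.$$
By (3), after shrinking $\pi$, there is a continuous seminorm $p_0$ such that $h(x_0+y)\ge c$ on $\pi$ whenever $p_0(y)\le1$. If $r:=p_0(y)>1$, convexity gives
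$$c\le r^{-1}h(x_0+y)+(1-r^{-1})M\quad\text{on }\pi.$$
Hence (5) holds with $p=(M-c)p_0$, a contradiction.

(ii) Suppose that $h^\Gamma(x_0)<c<h(x_0)$ on $\pi$, and obtain $p_0$ as before. Shrink $\pi$ again and apply the convexity estimate above at $z$. It gives $h(x)\ge c_1-p_1(x-z)$ on $\pi$ for all $x$, with $c_1\in\mathbb R$ and $p_1$ a continuous seminorm. Then (5) holds with $p=(|c-c_1|+p_1(x_0-z))p_0+p_1$, again a contradiction.

(iii) Let $(\sigma,a)$ be a minorant with $|a'y|\le p(y)e$. Then $h(x+y)\ge a(x)-\delta e$ on $\sigma$ whenever $p(y)\le\delta$. Letting $\delta\downarrow0$ gives $(\operatorname{cl}h)(x)\ge a(x)$ on $\sigma$. ∎

In the next two lemmas, $f$ is any convex operator with $f(z)\in C_\infty(Q)$, and $\mathcal A$ is any set of minorants of $f$, with envelope $g$. We write
$$\mathcal A^\rho_\varepsilon:=\{a'\mid(\sigma,a)\in\mathcal A,\ \rho\subset\sigma,\ a(z)\ge f(z)-\varepsilon\text{ on }\rho\}.$$
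These sets grow when $\rho$ shrinks. We study the operators $S\in\mathcal L$ such that
$$f(z)+S(\cdot-z)\le g\quad\text{on }\operatorname{dom}f.\tag{6}$$
We first treat one direction at a time. The short step along a segment used here comes from [12, Lem. 3].

**Lemma 2.** *Assume (6). Let $\varepsilon,\delta>0$, and let $f(x)<+\infty$ on a nonempty open set $O$. Then there exist $\rho\subset O$ and $R\in\mathcal A^\rho_\varepsilon$ such that $R(x-z)\ge S(x-z)-\delta$ on $\rho$.*

*Proof.* Put $u:=x-z$. After shrinking $O$, we may assume that $f(z)$ is finite on $O$, and that $|Su|\le M$ and $f(x)\le f(z)+M$ there, for some real $M$. Choose $\lambda\in\,]0,1/2]$ with $2\lambda(2M+\delta)\le\varepsilon$, and set $y:=z+\lambda u$.

By convexity, $f(y)<+\infty$ on $O$. Hence (6) and (3) give $(\sigma,a)\in\mathcal A$ and $\rho\subset O\cap\sigma$ such that
$$a(y)>f(z)+\lambda(Su-\delta)\quad\text{on }\rho.$$
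We may assume that $a(z)$ and $a(x)$ are finite on $\rho$. Since $a(z)\le f(z)$, we get $a'u\ge Su-\delta$ on $\rho$. Since $a(x)\le f(z)+M$, we also have on $\rho$
$$(1-\lambda)(a(z)-f(z))=a(y)-f(z)-\lambda(a(x)-f(z))\ge-\lambda(2M+\delta).$$
Therefore $a'\in\mathcal A_\varepsilon^\rho$. ∎

In the scalar case, a separation argument would now finish the proof. Here the supremum need not be pointwise on $Q$, and the domain varies with $q$. We therefore separate at a generic point of $Q$, and then spread the result over a neighborhood.

**Lemma 3.** *An operator $S\in\mathcal L$ satisfies (6) if and only if*
$$S\in\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{lcl}_\rho\big(\operatorname{co}\mathcal A^\rho_\varepsilon+\mathrm N^\rho_{L\cap\operatorname{dom}f}(z)\big).\tag{7}$$

*Proof.* Suppose that (7) holds and (6) fails. Then there are $x\in X$, $\varepsilon>0$, and a piece $\pi$ on which $f(x)<+\infty$, both $f(z)$ and $S(x-z)$ are finite, and
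$$g(x)\le f(z)+S(x-z)-3\varepsilon.$$
Take $L\in\mathcal F_z$ containing $x$. By (7), there are $\rho\subset\pi$, $R\in\operatorname{co}\mathcal A_\varepsilon^\rho$, and $N\in\mathrm N^\rho_{L\cap\operatorname{dom}f}(z)$ such that $(S-R-N)(x-z)\le\varepsilon$ on $\rho$. On $\rho$ we also have $N(x-z)\le0$ and $f(z)-\varepsilon+R(x-z)\le g(x)$. Thus $f(z)+S(x-z)-2\varepsilon\le g(x)$ on $\rho$, a contradiction.

Conversely, assume (6). Fix $L$ and $\varepsilon$, and fix $F,\delta,\pi$ as in (4). Enlarging $L$ reduces the normal cone, so we may suppose that $F\subset L$. Give $L$ a Euclidean norm $|\cdot|$ whose unit ball contains $F$. Shrink $\pi$ so that $f(z)$ is finite and $S$ is $L$-finite on $\pi$. For $q\in\pi$, put
$$K_q:=\mathbb R_+\big((L\cap\operatorname{dom}_qf)-z\big),$$
$$A_q:=\{R_q\mid q\in\rho\subset\pi,\ R\in\mathcal A_\varepsilon^\rho,\ R\text{ is }L\text{-finite on }\rho\}.$$
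The set $K_q$ is a convex cone. For $v\in A_q$ and $x\in L\cap\operatorname{dom}_qf$, we have
$$\langle v,x-z\rangle\le f(x)(q)-f(z)(q)+\varepsilon.\tag{8}$$

*Step 1: a generic point.* Let $\mathcal B$ be a countable base of open balls of $L$. For $B\in\mathcal B$ and $n\ge1$, define
$$O_B:=\{q\in\pi\mid K_q\cap B\neq\emptyset\},$$
$$G_{B,n}:=\{q\in\pi\mid\langle v,u\rangle>\langle S_q,u\rangle-\tfrac1n\text{ for some }u\in K_q\cap B,\ v\in A_q\}.$$
Both sets are open, and $G_{B,n}\subset O_B$.

Moreover, $G_{B,n}$ is dense in $O_B$. Indeed, let $\lambda(x-z)\in B$, with $\lambda\geq0$ and $x\in L\cap\operatorname{dom}_qf$. Apply Lemma 2 on any small neighborhood of $q$, with a tolerance $\delta'$ satisfying $\lambda\delta'<1/n$. Then shrink the resulting piece until $R$ is $L$-finite on it. This piece lies in $G_{B,n}$.

Each set $\overline{O_B}\setminus G_{B,n}$ is therefore nowhere dense. By Baire's theorem, there is $q_0\in\pi$ such that, for all $B\in\mathcal B$,
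$$q_0\in\overline{O_B}\quad\Longrightarrow\quad q_0\in G_{B,n}\text{ for every }n.\tag{9}$$

*Step 2: separation at $q_0$.* Write $K:=K_{q_0}$, and let $s$ be the support function of $A_{q_0}$. Applying (9) to a ball containing $\theta$ shows that $A_{q_0}\ne\emptyset$. By (8), $s$ is finite on $K$. Hence $s|_K$ is continuous at every point of the relative interior $\operatorname{ri}K$.

By (9), every $u\in\operatorname{ri}K$ is a limit of points $u_n\in K$ with $s(u_n)>\langle S_{q_0},u_n\rangle-1/n$. Thus $s\ge\langle S_{q_0},\cdot\rangle$ on $\operatorname{ri}K$. As in [12, Lem. 1], this extends to $\overline K$. Indeed, for $u\in\overline K$, $u_0\in\operatorname{ri}K$, and $\beta>0$, we have $u+\beta u_0\in\operatorname{ri}K$, so
$$\langle S_{q_0},u+\beta u_0\rangle\le s(u)+\beta s(u_0),$$
and we let $\beta\downarrow0$.

Let $K^-$ be the negative dual cone of $K$. The support function of $\operatorname{co}A_{q_0}+K^-$ equals $s$ on $\overline K$ and $+\infty$ elsewhere. Consequently, $S_{q_0}\in\operatorname{cl}(\operatorname{co}A_{q_0}+K^-)$. Intersecting finitely many pieces, we obtain $\rho_0$ with $q_0\in\rho_0\subset\pi$, and $R\in\operatorname{co}\mathcal A_\varepsilon^{\rho_0}$, $L$-finite on $\rho_0$, such that $w_q:=S_q-R_q$ satisfies
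$$\langle w_{q_0},u\rangle\le\tfrac\delta2|u|\quad\text{for all }u\in\overline K.$$

*Step 3: passage to a neighborhood.* The compact set
$$C:=\{u\in L\mid|u|=1,\ \langle w_{q_0},u\rangle\ge3\delta/4\}$$
does not meet $\overline K$. It is therefore covered by finitely many balls $B\in\mathcal B$ that do not meet $K$. By (9), $q_0\notin\overline{O_B}$ for these balls. Choose $\rho$, with $q_0\in\rho\subset\rho_0$, that avoids these sets $O_B$ and on which $|w_q-w_{q_0}|\le\delta/4$. For $q\in\rho$, the cone $K_q$ does not meet $C$. Hence
$$\langle w_q,u\rangle\le\delta|u|\quad\text{for all }q\in\rho,\ u\in K_q.\tag{10}$$

*Step 4: the normal operator.* Consider the set of pairs $(q,d)\in\rho\times L$ such that
$$|d|\le\delta\quad\text{and}\quad\langle w_q-d,x-z\rangle\le0\ \text{ for all }x\in L\cap\operatorname{dom}_qf.$$
It is closed, because the condition $x\in\operatorname{dom}_qf$ is open in $q$. It projects onto $\rho$, because by (10) we can take for $d$ the metric projection of $w_q$ onto $\overline{K_q}$. Let $d(\cdot)$ be a continuous selection given by (G).

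Take an orthonormal basis $(u_j)$ of $L$, and extend its coordinate forms to $x_j^*\in X^*$. Set
$$Nx:=\sum_j\langle x_j^*,x\rangle e_j,$$
where $e_j(q):=\langle w_q-d(q),u_j\rangle$ on $\rho$ and $e_j:=0$ elsewhere. Each $e_j$ is bounded and supported in $\rho$, so it belongs to $E$. Thus $N\in\mathrm N^\rho_{L\cap\operatorname{dom}f}(z)$. For $x\in F$, we have $|(S-R-N)x|=|\langle d(\cdot),x\rangle|\le\delta$ on $\rho$. This proves (7). ∎

We can now prove the main result.

**Theorem 4.** *Let $E$ be a Dedekind complete vector lattice, let $\{f_t\mid t\in T\}$ be a nonempty family of convex operators $X\to\overline E$, and set $f:=\sup_tf_t$. Assume one of the following conditions:*

(a) *$\mathcal L=\mathcal L_b$, and $\operatorname{cl}f=\sup_t\operatorname{cl}f_t$ on $\operatorname{dom}f$.*

(b) *$f^\Gamma=\sup_tf_t^\Gamma$ on $\operatorname{dom}f$.*

*Then, for every $z\in X$ and $\alpha>0$,*
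$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{lcl}_\rho\Big(\operatorname{co}\bigcup_{t\in T^\rho_\varepsilon(z)}\partial^\rho_{\alpha\varepsilon}f_t(z)+\mathrm N^\rho_{L\cap\operatorname{dom}f}(z)\Big).\tag{11}$$
*Without either condition, if $f(z)\in C_\infty(Q)$, the right-hand side of (11) consists exactly of those $S\in\mathcal L$ for which $f(z)+S(\cdot-z)\le\sup_tf_t^\Gamma$ on $\operatorname{dom}f$.*

*Proof.* Denote the union in (11) by $B_\varepsilon^\rho$. If $f(z)\notin C_\infty(Q)$, then $f(z)$ is identically $+\infty$ or identically $-\infty$ on some piece $\pi$. For $\rho\subset\pi$ and $t\in T_\varepsilon^\rho(z)$, the element $f_t(z)$ is infinite on $\rho$. So $B_\varepsilon^\rho=\emptyset$, and both sides of (11) are empty.

Now let $f(z)\in C_\infty(Q)$. Let $\mathcal A$ consist of all minorants of all the $f_t$, so that its envelope is $g=\sup_tf_t^\Gamma$. The local closure depends only on the pieces where $f(z)$ is finite, and for these we claim that
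$$\mathcal A^\rho_{\min\{1,\alpha\}\varepsilon}\subset B^\rho_\varepsilon\subset\mathcal A^\rho_{(1+\alpha)\varepsilon}.$$
For the first inclusion, suppose that a minorant of $f_t$ satisfies
$$f(z)-\min\{1,\alpha\}\varepsilon\le a(z)\le f_t(z)\le f(z)\quad\text{on }\rho.$$
Then $t\in T_\varepsilon^\rho(z)$ and $a'\in\partial^\rho_{\alpha\varepsilon}f_t(z)$. For the second inclusion, associate with $R\in\partial^\rho_{\alpha\varepsilon}f_t(z)$ the minorant $f_t(z)-\alpha\varepsilon+R(\cdot-z)$ on $\rho$. The last assertion of the theorem now follows from Lemma 3.

Since $g\le f$, the inclusion "$\supset$" in (11) always holds. If $S\in\partial f(z)$, then $f(z)+S(\cdot-z)$ is a minorant of $f$ on every piece, so it is at most $f^\Gamma$. Under (b), this gives (6), and hence "$\subset$".

Finally, under (a), Lemma 1 and (3) give
$$f^\Gamma\le\operatorname{cl}f=\sup_t\operatorname{cl}f_t\le\sup_tf_t^\Gamma\le f^\Gamma\quad\text{on }\operatorname{dom}f.$$
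Thus (a) implies (b). ∎

For $E=\mathbb R$ and $\mathcal L=X^*$, condition (1) implies (a), and (11) is exactly (2). The next result lists other cases in which the theorem applies.

**Corollary 5.** *Condition* (b), *and hence (11), holds in each of the following cases:*

(i) *Every $f_t$ is regular.*

(ii) *$\mathcal L\supset\mathcal L_b$, and every $f_t$ is lsc.*

(iii) *$E$ is a Banach lattice, $\mathcal L=\mathcal L_c$, and the $f_t$ take values in $E\cup\{+\infty\}$. Moreover, there is $x_0$ with $f(x_0)\in E$ such that each $f_t$ is $E$-valued near $x_0$ and norm continuous at $x_0$.*

*Proof.* Put $g:=\sup_tf_t^\Gamma$, so that $g\le f^\Gamma\le f$. In case (i), and in case (ii) by Lemma 1(i), we have $g=f$ on $\operatorname{dom}f$.

In case (iii), let $O:=\{q\mid f(x)(q)<+\infty\}$ be nonempty. Then $f_t(x)\in E$ for all $t$. For $\lambda\in\,]0,1[$, the point $x_\lambda:=(1-\lambda)x+\lambda x_0$ is interior to $f_t^{-1}(E)$. The directional derivative of $f_t$ at $x_\lambda$ is therefore a sublinear operator $X\to E$. It has a linear minorant $R$, by the Hahn–Banach–Kantorovich theorem [2]. Thus $b:=f_t(x_\lambda)+R(\cdot-x_\lambda)\le f_t$.

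The inequalities $\pm Ru\le f_t(x_0\pm u)-b(x_0)$ show that $R$ is norm bounded near $\theta$, and hence continuous. It follows that $g(x_\lambda)=f(x_\lambda)$. For any minorant $(\sigma,a)$ of $f$, convexity of $g$ now gives
$$(1-\lambda)a(x)+\lambda a(x_0)\le(1-\lambda)g(x)+\lambda f(x_0)$$
at the points of $\sigma\cap O$ where $a(x)$, $a(x_0)$, and $f(x_0)$ are finite. Letting $\lambda\downarrow0$ and using (3), we obtain $f^\Gamma(x)\le g(x)$ on $O$. ∎

For operators into $E\cup\{+\infty\}$, one often declares the supremum to be $+\infty$ outside the convex set $D$ of points where the family is bounded above in $E$. This convention is also covered: add to the family the operator equal to $-\infty$ on $D$ and to $+\infty$ elsewhere. It contributes no subgradients to (11), and the proof of Corollary 5 requires no condition on it.

In Corollary 5(ii), order lower semicontinuity cannot be replaced by closedness of the epigraph, or even by norm continuity on a compact domain.

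*Example 2.* Let $X=\ell^2$, $E=L^2[0,1]$, and $\mathcal L=\mathcal L_c$. Let $x_n$ be $2^{-n}$ times the $n$th unit vector, and let $(v_n)$ enumerate the characteristic functions of the dyadic intervals. On the compact convex set $\{\sum c_nx_n\mid\sum|c_n|\le1\}$, put
$$f_1\Big(\sum c_nx_n\Big):=\sum c_nv_n,$$
and put $f_1:=+\infty$ elsewhere. Since $\|v_n\|\to0$, the operator $f_1$ is continuous on its domain. Let $f_2(\theta):=-1$, and $f_2:=+\infty$ elsewhere. Then $\partial f(\theta)=\mathcal L_c$.

For $\varepsilon=1/2$, only $f_1$ is active. Any $R\in\partial^\rho_\varepsilon f_1(\theta)$ would satisfy $|Rx_n-v_n|\le1/2$, for all $n$, on a fixed set of positive measure. But $\sum\|Rx_n\|<\infty$, so $Rx_n\to0$ almost everywhere, whereas $\limsup v_n=1$ almost everywhere. Hence the right-hand side of (11), with $\alpha=1$, is empty.

In spaces such as $L^p$, $1\le p<\infty$, the local closure can be replaced by an ordinary one. Let $E$ be a Banach lattice, let $\mathcal L=\mathcal L_c$, let the $f_t$ take values in $E\cup\{+\infty\}$, and let $f(z)\in E$. Denote by $M_\varepsilon$ the set of finite sums $\sum_i\mu_iR_i$, where $R_i\in\mathcal L_c$, $\mu_i\in C(Q)_+$, and $\sum_i\mu_i=1$, for which there exist $t_i\in T$ and $e\in E_+$ with $\|e\|\le\varepsilon$ such that, on $\{\mu_i>0\}$,
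$$f_{t_i}(z)\ge f(z)-e,\qquad f_{t_i}(z)+R_i(x-z)-e\le f_{t_i}(x)\quad\text{for all }x.\tag{12}$$

**Corollary 6.** *In this setting, assume* (b), *and assume that some $f_{t_0}$ majorizes a continuous affine map $a_0:X\to E$. If the norm of $E$ is order continuous, then*
$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{cl}\big(M_\varepsilon+\mathrm N^Q_{L\cap\operatorname{dom}f}(z)\big),$$
*where the closure refers to pointwise norm convergence. If the norm is not order continuous, this equality fails for some sequence of linear operators $\mathbb R\to E$.*

*Proof.* Suppose that $x\in L$ and that $f(x)\le c$ on a piece $\rho$, with $c$ real. For $R\in M_\varepsilon$ and $N\in\mathrm N^Q_{L\cap\operatorname{dom}f}(z)$, (12) gives
$$\big\|1_\rho\big(f(z)+(R+N)(x-z)-c\big)^+\big\|\le2\varepsilon.$$
Hence every $S$ in the right-hand side satisfies $f(z)+S(x-z)\le c$ on $\rho$. Since $x$, $\rho$, and $c$ are arbitrary, $S\in\partial f(z)$.

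Conversely, let $S\in\partial f(z)$. As $L$ may be enlarged, it suffices to approximate $S$ on a basis $(u_j)$ of $L$. Fix $\eta>0$, and put
$$w:=f(z)-a_0(z)+\sum_j|(S-a_0')u_j|\in E_+.$$
On each piece in $\{w>0\}$, the function $w$ has a positive lower bound. By Theorem 4, such a piece therefore contains a piece $\rho$ on which $|(S-R^\rho-N^\rho)u_j|\le\eta w$ for all $j$. Here $N^\rho\in\mathrm N^\rho_{L\cap\operatorname{dom}f}(z)$, and $R^\rho$ is a convex combination of operators that satisfy (12) on $\rho$ with $e=\eta w$.

A maximal disjoint family of these pieces has dense union in $\{w>0\}$. By order continuity, some finite subfamily has a union $\Pi$ with $\|1_{Q\setminus\Pi}w\|\le\eta$. Summing over this subfamily, set
$$R:=\sum1_\rho R^\rho+1_{Q\setminus\Pi}a_0',\qquad N:=\sum1_\rho N^\rho,\qquad e:=\eta w+1_{Q\setminus\Pi}w.$$
Then $N\in\mathrm N^Q_{L\cap\operatorname{dom}f}(z)$, condition (12) holds for this decomposition of $R$, and $|(S-R-N)u_j|\le e$. Since $\|e\|\le\eta(1+\|w\|)$, the equality follows.

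If the norm is not order continuous, there is an order bounded disjoint sequence $e_n\ge0$ with $\|e_n\|\ge1$ (see [2]). Let $f_n(x):=xe_n$ and $w:=\sup_ne_n$. Then $f(x)=x^+w$, the map $x\mapsto xw$ belongs to $\partial f(0)$, and the normal cone for $L=\mathbb R$ is trivial. Each $R\in M_\varepsilon$ has $R1=\sum_i\mu_ie_{n_i}$. Hence $|w-R1|\ge e_m$ for large $m$, and $\|w-R1\|\ge1$. ∎

## 4. Further calculus rules

In this section we take $\mathcal L=\mathcal L_b$ on every space. Let $A:X\to Y$ be continuous and affine, with linear part $A_0$. Let $g:X\to\overline E$ and $h:Y\to\overline E$ be lsc convex operators with $g(z),h(Az)\in C_\infty(Q)$.

Both operators are regular, by Lemma 1(ii). So, for each $x$, the elements $g(x)$ and $h(Ax)$ exceed $-\infty$ on a dense open set. Since $Q$ is extremally disconnected, their sum on that set extends uniquely to an element of $\overline E$. This defines $\varphi:=g+h\circ A$. We treat $\varphi$ by linearization, following the idea of [12, Thm. 13].

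**Theorem 7.** *Under these assumptions,*
$$\partial\varphi(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{lcl}_\rho\big(\partial^\rho_\varepsilon g(z)+\partial^\rho_\varepsilon h(Az)\circ A_0+\mathrm N^\rho_{L\cap\operatorname{dom}\varphi}(z)\big).$$

*Proof.* Let $\mathcal A$ consist of the pairs $(\sigma,a+b\circ A)$, where $(\sigma,a)$ is a minorant of $g$ and $(\sigma,b)$ is a minorant of $h$. These pairs are minorants of $\varphi$.

Suppose that $\varphi(x)>c$ on a nonempty open set. On a smaller one, $g(x)>c_1$ and $h(Ax)>c_2$ for some real numbers with $c_1+c_2=c$. Two applications of (3) now show that the envelope of $\mathcal A$ is $\varphi$. In particular, $\varphi$ is convex.

On pieces where $g(z)$ and $h(Az)$ are finite, we have
$$\mathcal A^\rho_\varepsilon\subset\partial^\rho_\varepsilon g(z)+\partial^\rho_\varepsilon h(Az)\circ A_0\subset\mathcal A^\rho_{2\varepsilon},\tag{13}$$
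because both $g(z)-a(z)$ and $h(Az)-b(Az)$ are nonnegative. Lemma 3 gives the conclusion. ∎

For $E=\mathbb R$, the normal cone in Theorem 7 can be deleted [13]. We now determine the lattices for which this remains true.

We say that $E$ is *locally one-dimensional* if every function in $C(Q)$ is constant on some nonempty open subset of each nonempty open set. Atomic lattices have this property, and $L^p[0,1]$ does not. Gutman [10] showed that it is equivalent to $\sigma$-distributivity of the Boolean algebra of bands, and that atomless examples exist; see also [11]. We use only the definition.

*Example 3.* Suppose that $E$ is not locally one-dimensional. Choose $\omega\in C(Q)$ and a piece $\pi$ such that $\omega$ is constant on no nonempty open subset of $\pi$. For $x=(\xi,\eta,\zeta)\in\mathbb R^3$, put
$$g(x):=\sup_{s\in\mathbb R}1_\pi\big(2s(\xi-\omega\zeta)-s^2\eta\big),\qquad h(x):=\sup_{s\ge0}1_\pi s\eta.$$
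These operators are sublinear and regular, hence lsc by Lemma 1(iii). They vanish off $\pi$. On $\pi$,
$$g(x)=\begin{cases}(\xi-\omega\zeta)^2/\eta&\text{if }\eta>0,\\0&\text{if }x=\theta,\\+\infty&\text{otherwise,}\end{cases}\qquad h(x)=\begin{cases}0&\text{if }\eta\le0,\\+\infty&\text{if }\eta>0.\end{cases}$$
In the case $\eta=0$, $x\neq\theta$, we used the fact that $\xi-\omega\zeta\ne0$ on a dense subset of $\pi$. It follows that $g+h=\max\{g,h\}$, and that this operator equals $+\infty$ on $\pi$ at every $x\ne\theta$. Hence $Sx:=1_\pi\zeta$ is one of its subgradients at $\theta$.

Let $\rho\subset\pi$, and write $Rx=r_1\xi+r_2\eta+r_3\zeta$. Suppose that $R\in\partial^\rho_\varepsilon g(\theta)$, and take $q\in\rho$ at which the $r_i$ are finite. Since $g(\beta\omega(q),1,\beta)(q)=0$, we have
$$\beta(\omega r_1+r_3)(q)+r_2(q)\le\varepsilon\quad\text{for all }\beta\in\mathbb R.$$
Therefore
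$$\omega r_1+r_3=0\quad\text{on }\rho.\tag{14}$$
If $R\in\partial^\rho_\varepsilon h(\theta)$, then $r_1=r_3=0$ on $\rho$, and (14) holds again.

Thus (14) holds for every linear combination of approximate subgradients of $g$ and $h$ on $\rho$, whatever their tolerances. For $S$, the left-hand side of (14) equals $1$. Taking $\delta<(1+\|\omega\|_\infty)^{-1}$ in (4), we see that $S$ is not in the local closure of these combinations.

For $E=L^\infty[0,1]$, we can take $\pi=Q$ and let $\omega$ be the identity function of $[0,1]$. Then $g$ and $h$ map $\mathbb R^3$ into $E\cup\{+\infty\}$ and have norm closed epigraphs.

The existence of such a function $\omega$ is the only obstruction. Call a set $\mathcal A$ of minorants *convex* if it contains $(\rho,\lambda a+(1-\lambda)b)$ whenever $(\sigma,a),(\sigma',b)\in\mathcal A$, $\rho\subset\sigma\cap\sigma'$, and $\lambda\in[0,1]$. In that case every $\mathcal A^\rho_\varepsilon$ is convex.

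**Lemma 8.** *Let $E$ be locally one-dimensional, and let $f(z)\in C_\infty(Q)$. Suppose that $f$ is the envelope of $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_k$, where each $\mathcal A_i$ is a convex set of minorants whose envelope takes the value $f(z)$ at $z$. Then*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{lcl}_\rho\operatorname{co}\mathcal A^\rho_\varepsilon.$$

*Proof.* The inclusion "$\supset$" follows from Lemma 3. Let $S\in\partial f(z)$, and fix $\varepsilon,F,\delta,\pi$. Choose $L\supset F$, shrink $\pi$, and define $A_q$ as in the proof of Lemma 3. By (3), after shrinking $\pi$ further, each $\mathcal A_i$ contains a minorant $(\pi,a_i)$ that is $L$-finite on $\pi$ and satisfies $a_i(z)>f(z)-\varepsilon/2$ there. In particular, every $A_q$ is nonempty.

If $\operatorname{dist}(S_q,\operatorname{co}A_q)<\delta$ for some $q\in\pi$, continuity gives (4) on a neighborhood of $q$, and we are done. Suppose that there is no such point. Then for each $q\in\pi$ there is a unit vector $u\in L$ such that
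$$\langle v,u\rangle\le\langle S_q,u\rangle-\delta\quad\text{for all }v\in A_q.\tag{15}$$
Failure of (15) is an open condition on $(q,u)$, so (G) gives a continuous selection. Applying local one-dimensionality to its coordinates in turn, we find a piece $\pi'\subset\pi$ and a single vector $u$ that satisfies (15) for all $q\in\pi'$.

Choose $\lambda>0$ such that
$$\frac{\varepsilon}{2\lambda}\ge|a_i'u-Su|+\delta\quad\text{on }\pi'\text{ for all }i.$$
Since $f(z+\lambda u)\ge f(z)+\lambda Su$, (3) gives an index $i$, a minorant $(\sigma,a)\in\mathcal A_i$, and a point $q\in\sigma\cap\pi'$ at which $a$ is $L$-finite and
$$a(z+\lambda u)>f(z)+\lambda(Su-\delta).$$

From now on, all quantities are evaluated at $q$. Put $c:=Su-\delta$ and $\gamma:=f(z)-a(z)\ge0$. Then $a'u>c+\gamma/\lambda$. If $\gamma<\varepsilon$, then $a'_q\in A_q$, contradicting (15).

If $\gamma\ge\varepsilon$, set $\mu:=\varepsilon/(2\gamma)$ and $b:=(1-\mu)a_i+\mu a$. Then $f(z)-b(z)<\varepsilon$, so $b'_q\in A_q$ by convexity of $\mathcal A_i$. However,
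$$b'u-c>(1-\mu)(a_i'u-c)+\frac\varepsilon{2\lambda}\ge0,$$
which again contradicts (15). ∎

To state the weighted rule, let $W^\rho_\varepsilon$ be the set of finite convex combinations $\sum_i\lambda_iR_i$ for which there are $t_i\in T$ and $\varepsilon_i>0$ with
$$R_i\in\partial^\rho_{\varepsilon_i}f_{t_i}(z),\qquad\sum_i\lambda_i\big(\varepsilon_i+f(z)-f_{t_i}(z)\big)\le\varepsilon\ \text{ on }\rho.$$

**Theorem 9.** *For a Dedekind complete vector lattice $E$, the following statements are equivalent. In* (ii)–(iv), *the locally convex spaces are arbitrary, $\mathcal L=\mathcal L_b$, and the data are arbitrary lsc convex operators into $\overline E$.*

(i) *$E$ is locally one-dimensional.*

(ii) *Whenever $f=\max\{f_1,\dots,f_k\}$ and $f_1(z)=\dots=f_k(z)\in C_\infty(Q)$,*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{lcl}_\rho\operatorname{co}\bigcup_{i=1}^k\partial^\rho_\varepsilon f_i(z).$$

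(iii) *Whenever $A$ is continuous and affine and $g(z),h(Az)\in C_\infty(Q)$,*
$$\partial(g+h\circ A)(z)=\bigcap_{\varepsilon>0}\operatorname{lcl}_\rho\big(\partial^\rho_\varepsilon g(z)+\partial^\rho_\varepsilon h(Az)\circ A_0\big).$$

(iv) *Whenever $f=\sup_tf_t$, and $f(z)$ and all $f_t(z)$ belong to $C_\infty(Q)$,*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{lcl}_\rho W^\rho_\varepsilon.$$

*If* (i) *fails, then* (ii)–(iv) *all fail for one pair of sublinear operators on $\mathbb R^3$.*

*Proof.* Example 3 proves the last assertion, so each of (ii)–(iv) implies (i).

Assume (i). All the data are regular, by Lemma 1(ii). For (ii), apply Lemma 8 with $\mathcal A_i$ the set of all minorants of $f_i$. On pieces where $f(z)$ is finite, $\mathcal A^\rho_\varepsilon=\bigcup_i\partial^\rho_\varepsilon f_i(z)$.

For (iii), apply Lemma 8, with $k=1$, to the convex set $\mathcal A$ in the proof of Theorem 7, and use (13).

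For (iv), take $k=1$, and let $\mathcal A$ consist of the finite convex combinations, on common pieces, of minorants of the $f_t$. Its envelope is $f$, and $W^\rho_\varepsilon\subset\mathcal A^\rho_\varepsilon$. Conversely, let $\sum_i\lambda_ia_i$ define an element of $\mathcal A^\rho_\varepsilon$, where $a_i$ is a minorant of $f_{t_i}$. On a smaller piece $\rho'$, all the values at $z$ are finite, and there are constants $\varepsilon_i>0$ such that
$$f_{t_i}(z)-a_i(z)\le\varepsilon_i\le f_{t_i}(z)-a_i(z)+\varepsilon.$$
Then $\sum_i\lambda_ia_i'\in W^{\rho'}_{2\varepsilon}$. Thus the two intersections of local closures coincide, and Lemma 8 gives (iv). ∎

**Concluding remarks.**

(1) The gain over [12] and its successors lies in the space of values. For $E=\mathbb R$, we claim no novelty for using $f^\Gamma$ or for imposing the closedness criterion only on $\operatorname{dom}f$; see [16], [15], and [6].

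(2) Results on operators are often obtained by extending them to modules, where scalar arguments can be reproduced, as in [8]. Example 3 shows a limit of this approach for calculus rules on $X$. For each $q\in\pi$, the two pointwise scalar suprema in that example are finite on the line spanned by $(\omega(q),0,1)$. No nonzero vector of $X$ lies on these lines throughout a piece. The approximate subgradients are constrained by the lines, while the subdifferential of the maximum is not. The normal cone in (11) accounts for the difference.
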